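\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\hl}{\hat\ell}
\newcommand{\tl}{\tilde\ell}
\newcommand{\Vd}{V^{\mathrm{del}}}
\newcommand{\Vp}{V^{\mathrm{pub}}}
\newcommand{\Vs}{V^{\mathrm{sec}}}
\allowdisplaybreaks

\begin{document}
\title{Tight Bounds for Bandits with Expert Advice\\ Against an Adversary That Rarely Adapts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider bandits with $K$ arms, $N$ experts and horizon $T$, against an adversary that may write or rewrite its future advice and losses only $r$ times. We show that the minimax expected regret is
$\Theta\big(\sqrt{TK\log(\frac NK\min\{r,K\})}\big)$
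whenever the argument of the logarithm is at least $\ln^2K$. This holds whether the adversary sees the learner with delay $T/r$, rewrites at announced times, or watches every round and rewrites in secret. For the ordinary $K$-armed bandit in the first two models, the rate is $\Theta\big(\sqrt{TK\log(2\min\{r,K\})}\big)$ for every $r$.
\end{abstract}

\section{Introduction}
In the \emph{non-stochastic multi-armed bandit with expert advice} problem (BwE) of \cite{ACFS02}, a learner plays $T$ rounds with $K$ arms and $N$ experts. In round $t$, an adversary fixes an advice $e_t(j)\in[K]$ for each expert $j$ and a loss $\ell_t(a)\in[0,1]$ for each arm $a$. The learner sees the advice, pulls an arm $I_t$, and observes $\ell_t(I_t)$ only. With $\ell_{t,j}=\ell_t(e_t(j))$, the regret is
\[
\Reg=\sum_{t=1}^T\ell_t(I_t)-\min_{j\in[N]}\sum_{t=1}^T\ell_{t,j}.
\]
The ordinary $K$-armed bandit is the case $N=K$, $e_t(j)=j$.

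Chase, Ito and Mehalel \cite{CIM25} proved a lower bound for BwE with an adversary that adjusts its advice after every pull, and they ask about an adversary that never adapts. We ask about everything in between: \emph{how much regret can an adversary force if it may write down the future of the game only $r$ times?} The case $r=1$ is the oblivious adversary, and $r=T$ is the fully adaptive one.

\subsection{Previous results}
We use the notation
\[
n=N/K,\qquad \rho=\min\{r,K\},\qquad L=\ln(e\rho n),
\]
and assume $N\ge K\ge3$ and $T\ge KL$.

Kale \cite{Kal14} used the INF forecaster of \cite{AB10} to obtain the upper bound $O(\sqrt{TK\log 2n})$. The lower bound $\Omega(\sqrt{TK\log N/\log K})$ of \cite{SL16} was improved to $\Omega(\sqrt{TK\log n})$ for restricted learners in \cite{Ito24,CEEO25}, and for all learners in \cite{CIM25}. Kale's proof fixes the competing expert before taking expectations. It therefore bounds $\E[\Reg]$ against oblivious adversaries, and the \emph{pseudo-regret} against adaptive ones.

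The distinction matters. Bacchiocchi, Cesari and Colomboni \cite{BCC26} recently showed that a fully adaptive adversary forces $\E[\Reg]=\Omega(\sqrt{TK\log K})$ already in the $K$-armed bandit. Combined with \cite{CIM25} and the upper bounds of \cite{BLLRS11,Neu15}, this gives the rate $\sqrt{TK\log N}$ for the expected regret under full adaptivity. Against such adversaries, the rate $\sqrt{TK\log n}$ of \cite{CIM25} is that of the pseudo-regret.

We know of no work on intermediate $r$. Batched bandits \cite{EKMM21,QW26} limit how often the \emph{learner} adapts, and the adversaries of \cite{ADT12,CDS13} have bounded memory but react in every round. If rewrites are announced, one can restart Kale's algorithm after each of them and obtain $O(\sqrt{rTK\log 2n})$. This leaves open whether $\log K$ rewrites already have the power of full adaptivity.

\subsection{Our contribution}
We show that the dependence on $r$ is exponentially milder: it adds $\log r$ under the square root, until $r$ reaches $K$. We consider three adversaries of increasing strength, defined in Section~\ref{sec:model}. A \emph{delayed} adversary learns each pull $\lceil T/r\rceil$ rounds late. A \emph{public} adversary plays in $r$ announced stages. A \emph{secret} adversary watches every round and rewrites at unannounced times of its choice.

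Theorem~\ref{thm:main} states that all three have minimax expected regret $\Theta(\sqrt{TKL})$ when $\rho n\ge\ln^2K$. For the $K$-armed bandit, it gives the rate $\Theta(\sqrt{TK\log2\rho})$ against delayed and public adversaries for every $r$. In all three models, an adversary needs $r=K^{\Omega(1)}$ to reach the fully adaptive $K$-armed rate. For all remaining parameters, our bounds differ by at most an additive $O(\log\log K)$ in $L$, and we do not close this gap. Table~\ref{tab} lists the bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Adversary & Reference & Bound\\
\midrule
Oblivious & \cite{Kal14} & $O\big(\sqrt{TK\log 2n}\big)$\\
Fully adaptive & \cite{BLLRS11,Neu15} & $O\big(\sqrt{TK\log N}\big)$\\
Fully adaptive & \cite{CIM25} & $\Omega\big(\sqrt{TK\log n}\big)$\\
Fully adaptive & \cite{BCC26} & $\Omega\big(\sqrt{TK\log K}\big)$\\
Public & \cite{Kal14} with restarts & $O\big(\sqrt{rTK\log 2n}\big)$\\
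Public & \textbf{[This work]} & $O\big(\sqrt{TK\log(2\rho n)}\big)$\\
Secret & \textbf{[This work]} & $O\big(\sqrt{TK\log(2\rho n\ln K)}\big)$\\
Delayed & \textbf{[This work]} & $\Omega\big(\sqrt{TK\log(2\rho\lceil n/\ln K\rceil)}\big)$\\
\bottomrule
\end{tabular}
\caption{Expected regret in BwE, where $n=N/K$ and $\rho=\min\{r,K\}$.}
\label{tab}
\end{table}

\subsection{Proof sketch}
\subsubsection{Step 1: A learner with floors}
We use an implicitly normalized forecaster \cite{AB10} that behaves like exponential weights on probabilities below $1/K$, and like $1/2$-Tsallis-INF above $1/K$. It accepts \emph{floors}, which are lower bounds on the probabilities of chosen experts, as in tracking algorithms \cite{HW98,HW01}. With learning rate $\eta$, lifting an expert to probability $x$ costs $O(x/\eta)$. Competing with it from then on costs $\frac2\eta\ln(1+1/\sqrt{Kx})$, plus the error in its estimated loss.

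\subsubsection{Step 2: Public adversaries}
The adversary can choose the eventual best expert after seeing whose loss was overestimated. A union bound over experts handles this at the price $(\ln N)/\eta$, which we must avoid.

Call the $m=\mathrm{poly}(rn)$ best experts of a stage its \emph{shortlist}. The learner cannot see the shortlist, but it is determined when the stage begins. Until the best expert first enters a shortlist, \emph{any} shortlisted expert is at least as good. So at each stage the learner holds a lottery that lifts $K/r^3$ random experts to probability about $r^2/K$. Usually one of them is shortlisted, and competing with it costs only $O(1/(r\eta))$. The best expert is then dominated by a path that follows lottery winners and later settles on a shortlisted expert. There are just $rm$ such paths, and each makes its choices before the relevant estimates are drawn.

\subsubsection{Step 3: From public to secret adversaries}
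We hold the lotteries on a fixed grid of short blocks, fewer than $r$ of which contain a rewrite. In those blocks the adversary may know the lottery, so we compete with an auxiliary expert that runs Hedge within the block. This requires that all relevant experts be explored. We keep a floor under each expert until it has been forgiven so much loss that it no longer matters.

\subsubsection{Step 4: Lower bounds}
A delayed adversary hides about $\rho$ favourable arms, and switches one off when it learns that the arm was pulled often. The learner has to find all of them, which costs a factor $\log\rho$ in samples. A separate oblivious instance supplies the term in $n$.

\subsection{Key differences from earlier proofs}
The main new argument is the combination of shortlists and lotteries in Steps 2 and 3. Subsampling arms is a familiar way to exploit many good arms \cite{ZN20}. Here nothing is assumed about the number of good experts, and subsampling serves to shrink a union bound.

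The idea of switching off favourable arms is due to \cite{BCC26}, where $\Theta(K)$ arms are switched off instantly. Under delay each such arm leaks $T/r$ further pulls, so we use a sparse version. The oblivious instance is that of \cite{Ito24}, which builds on \cite{CHZ24}. To handle unrestricted learners, \cite{CIM25} freezes the advice of unpulled batches, which a delayed adversary cannot do. We use a martingale form of Ito's second-moment calculation instead, and lose a factor $\ln K$ in $n$.

\subsection{Organization}
Sections~\ref{sec:model}--\ref{sec:lower} carry out the steps above. Section~\ref{sec:main} assembles the theorem, and Section~\ref{sec:future} lists open questions.

\section{Three adversaries (Step 0)}\label{sec:model}
Every adversary may use a private random seed. The learner knows $T,K,N,r$ and the type of the adversary.
\begin{itemize}
\item \textbf{Delayed.} The advice and losses of round $t$ depend only on the seed and on $I_1,\dots,I_{t-d}$, where $d=\lceil T/r\rceil$.
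\item \textbf{Public.} The game consists of at most $r$ consecutive stages. Before each stage, the adversary sees the history and commits to the length of the stage and to all its advice and losses. The learner is told only that a new stage begins.
\item \textbf{Secret.} Before round $1$, the adversary writes a \emph{plan} specifying all advice and losses. It sees the history after every round, and at most $r-1$ times it may replace the remainder of the plan. The learner is not told.
\end{itemize}
Let $\Vd,\Vp,\Vs$ be the corresponding minimax values of $\E[\Reg]$. A delayed adversary is a public one with known stages of length $d$. A public adversary becomes a secret one if the learner ignores the announcements. Hence
\begin{equation}\label{eq:order}
\Vd\le\Vp\le\Vs.
\end{equation}

In the upper bounds, $\E_t$ denotes expectation conditioned on everything determined before $I_t$ is drawn. This includes the adversary's seed and all that it has committed to or planned. A variable determined by this information is \emph{fixed by round $t$}; the learner need not know it. We write $x_+=\max\{x,0\}$. If $\E e^{X_i}\le1$ for $i\in[M]$, then Jensen's inequality and $x_+\le e^x$ give
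\begin{equation}\label{eq:exp}
\E\max_{i\in[M]}X_i\le\ln M,\qquad \E(X_i-a)_+\le e^{-a}.
\end{equation}

\section{A learner with floors (Step 1)}\label{sec:floors}
Fix $\eta>0$. For $z,x>0$ let
\[
w(z)=\frac1{K(e^{\eta z/2}-1)^2},\qquad
\phi(x)=\frac2\eta\ln\Big(1+\frac1{\sqrt{Kx}}\Big).
\]
These are mutually inverse decreasing bijections of $(0,\infty)$, and
\begin{equation}\label{eq:w}
-w'=\eta w\,(1+\sqrt{Kw}),\qquad \phi(x)\le\frac2{\eta\sqrt{Kx}}.
\end{equation}

The learner keeps a positive distribution $p_t$ on a finite set $\mathcal J$ of experts. We take $\mathcal J=[N]$, except for one added expert in Section~\ref{sec:secret}. Call $z_{t,j}=\phi(p_{t,j})>0$ the \emph{debt} of $j$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Choose floors $f_{t,j}\ge0$ with $\sum_jf_{t,j}\le1/2$.
\item If $t=1$, set $p_{1,j}=f_{1,j}+(1-\sum_if_{1,i})/|\mathcal J|$. Otherwise set
\[
p_{t,j}=\max\big\{f_{t,j},\ w(z_{t-1,j}+\hl_{t-1,j}-\lambda_{t-1})\big\},
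\]
where $\lambda_{t-1}<\min_j(z_{t-1,j}+\hl_{t-1,j})$ is chosen so that $\sum_jp_{t,j}=1$.
\item Pull $I_t\sim P_t$, where $P_t(a)=\sum_{j:e_t(j)=a}p_{t,j}$. Form the implicit exploration estimates \cite{KNVM14,Neu15}
\[
\hl_{t,j}=\frac{\ell_t(I_t)\,1[e_t(j)=I_t]}{P_t(I_t)+\eta}.
\]
\end{enumerate}
The normalizer exists because the sum in item 2 increases continuously from at most $1/2$ to infinity. To define $\lambda_T$, perform item 2 once more with $f_{T+1}=0$.

The debt \emph{forgiven} on entering round $t\ge2$ is
\[
\kappa_{t,j}=z_{t-1,j}+\hl_{t-1,j}-\lambda_{t-1}-z_{t,j}\ge0,
\]
and $\kappa_{1,j}=0$. It is positive only if $p_{t,j}=f_{t,j}$. Write $\xi_{t,j}=\hl_{t,j}-\ell_{t,j}$. Telescoping and dropping $z_{b+1,j}+\kappa_{b+1,j}>0$, we get, for every $j$ and every interval $[a,b]\subseteq[T]$,
\begin{equation}\label{eq:debt}
\sum_{t=a}^b(\lambda_t-\ell_{t,j})\le\phi(p_{a,j})+\sum_{t=a}^b\xi_{t,j}-\sum_{a<t\le b}\kappa_{t,j}.
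\end{equation}
This holds on every realization and compares $\sum_t\lambda_t$ with the experts. The next lemma compares it with the learner. Let
\[
\bar\kappa_{t,j}=\min\{\kappa_{t,j},2/\eta\},\qquad \Cost=\sum_{t,j}f_{t,j}\bar\kappa_{t,j}.
\]

\begin{lemma}\label{lem:mix}
Against any adaptive adversary,
$\E\sum_{t=1}^T(\ell_t(I_t)-\lambda_t)\le1/\eta+2\eta KT+\E[\Cost]$.
\end{lemma}
\begin{proof}
Let $W(z)=\int_z^\infty w$. By \eqref{eq:w}, $0\le W\le w/\eta$, and $W''=-w'$ is positive and decreasing. Fix $t$ and put $y_j=z_{t,j}+\hl_{t,j}$.

First, $\lambda_t\ge-1/\eta$. Indeed, if $\lambda_t<0$, then \eqref{eq:w} gives $w(y_j-\lambda_t)\le p_{t,j}e^{\eta\lambda_t}$, so normalization forces $1\le1/2+e^{\eta\lambda_t}$.

Next, we claim that
\begin{equation}\label{eq:one}
W(z_{t+1,j})-p_{t+1,j}\lambda_t-W(y_j)\le f_{t+1,j}\bar\kappa_{t+1,j}.
\end{equation}
By convexity, $W(y_j)\ge W(z_{t+1,j})-p_{t+1,j}(\lambda_t+\kappa_{t+1,j})$. So the left side is at most $p_{t+1,j}\kappa_{t+1,j}$. It is also at most $2p_{t+1,j}/\eta$, by the bounds on $W$ and $\lambda_t$. The claim follows, since $p_{t+1,j}=f_{t+1,j}$ whenever $\kappa_{t+1,j}>0$.

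As $\hl_{t,j}\ge0$, Taylor's theorem gives
\[
W(y_j)\le W(z_{t,j})-p_{t,j}\hl_{t,j}+\frac\eta2p_{t,j}(1+\sqrt{Kp_{t,j}})\hl_{t,j}^2.
\]
Add this to \eqref{eq:one} and sum over $j$. With $\Psi_t=\sum_jW(z_{t,j})\in[0,1/\eta]$, we obtain
\[
\langle p_t,\hl_t\rangle-\lambda_t\le\Psi_t-\Psi_{t+1}
+\frac\eta2\sum_jp_{t,j}(1+\sqrt{Kp_{t,j}})\hl_{t,j}^2+\sum_jf_{t+1,j}\bar\kappa_{t+1,j}.
\]
Group the experts by their advice and use $p_{t,j}\le P_t(e_t(j))$. Then
\[
\E_t\sum_jp_{t,j}(1+\sqrt{Kp_{t,j}})\hl_{t,j}^2\le\sum_{a\in[K]}\big(1+\sqrt{KP_t(a)}\big)\le2K.
\]
Finally, $\E_t[\ell_t(I_t)-\langle p_t,\hl_t\rangle]=\sum_a\eta\ell_t(a)P_t(a)/(P_t(a)+\eta)\le\eta K$. Summing over $t$ proves the lemma.
\end{proof}

The following is a version of the basic inequality of \cite{Neu15}. We include its short proof.
\begin{lemma}[\cite{Neu15}]\label{lem:ix}
Let $[a,b]$ be a deterministic interval, and let each $\sigma_t\in\mathcal J$ be fixed by round $t$. Then $\E\exp\big(\eta\sum_{t=a}^b\xi_{t,\sigma_t}\big)\le1$.
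\end{lemma}
\begin{proof}
Put $P=P_t(e_t(\sigma_t))$ and $\ell=\ell_{t,\sigma_t}$. From $e^u\le1/(1-u)$ for $u<1$, we get
$\exp\big(\frac{\eta\ell}{P+\eta}\big)\le1+\frac{\eta\ell}{P+\eta-\eta\ell}\le1+\frac{\eta\ell}P$.
Hence $\E_t\exp(\eta\hl_{t,\sigma_t})\le1+\eta\ell\le e^{\eta\ell}$. Now iterate over $t$.
\end{proof}

With zero floors, Lemmas~\ref{lem:mix} and \ref{lem:ix}, together with \eqref{eq:exp} and \eqref{eq:debt}, give
$\E[\Reg]\le2\eta KT+\phi(1/N)+(1+\ln N)/\eta$.
Optimizing $\eta$ recovers the known bound
\begin{equation}\label{eq:full}
\Vs=O(\sqrt{TK\ln N}).
\end{equation}

\section{Upper bound for public adversaries (Step 2)}\label{sec:public}
\begin{lemma}\label{lem:public}
$\Vp=O(\sqrt{TKL})$.
\end{lemma}
\begin{proof}
If $r^3>K$, then $\ln N\le3L$ and \eqref{eq:full} suffices. So assume $r^3\le K$, and let
\[
q=\lfloor K/r^3\rfloor\ge K/(2r^3),\qquad m=\min\{N,\lceil2nr^4\rceil\}.
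\]

\paragraph{The learner.} In the first round $\tau_s$ of stage $s$, draw $q$ experts independently and uniformly, and let $A_s$ be the resulting set. Use the floors
\[
f_{\tau_s,j}=\frac1{4rN}+\frac{r^2}{4K}\,1[j\in A_s].
\]
In all other rounds the floors are zero. The floors of a stage sum to at most $1/(2r)$, so $\Cost\le1/\eta$. Moreover,
\begin{equation}\label{eq:entry}
\phi(p_{\tau_s,j})\le\Phi:=\frac2\eta\ln(1+2\sqrt{rn})\ \text{ for all }j,\qquad
\phi(p_{\tau_s,j})\le\frac4{r\eta}\ \text{ for }j\in A_s.
\end{equation}

\paragraph{Shortlists.} Let $H_s$ list the $m$ experts of smallest total loss in stage $s$, with ties broken by index. The adversary commits to the stage before $A_s$ is drawn. So, given the past, the probability of a \emph{miss}, meaning $A_s\cap H_s=\emptyset$, is
\[
(1-m/N)^q\le e^{-r}\le1/r.
\]
The expected number of misses is thus at most $1$. Let $J_s$ be the first member of $H_s$ that lies in $A_s$, or the first member of $H_s$ in case of a miss. Both $H_s$ and $J_s$ are fixed by round $\tau_s$. By \eqref{eq:entry},
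\begin{equation}\label{eq:winners}
\E\sum_s\phi(p_{\tau_s,J_s})\le4/\eta+\Phi.
\end{equation}

\paragraph{Paths.} For $s\in[r]$ and $i\in[m]$, define a sequence of experts $\sigma^{s,i}$. It follows $J_{s'}$ in each stage $s'<s$. If stage $s$ takes place, it follows the $i$'th member of $H_s$ from round $\tau_s$ until the end of the game. Each $\sigma^{s,i}_t$ is fixed by round $t$. By Lemma~\ref{lem:ix} and \eqref{eq:exp}, the variable $X=\max_{s,i}\sum_t\xi_{t,\sigma^{s,i}_t}$ satisfies $\E X\le\ln(rm)/\eta$.

Let $j^\star$ be a best expert in hindsight. We claim that one of the paths has total loss at most that of $j^\star$. In a stage $s$ with $j^\star\notin H_s$, every member of $H_s$ loses no more than $j^\star$. If $j^\star$ appears in some shortlist, take the first such stage $s$, and let $i$ be the position of $j^\star$ in $H_s$. Otherwise, take the last stage and $i=1$. In both cases, $\sigma^{s,i}$ loses no more than $j^\star$ in any stage.

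Apply \eqref{eq:debt} to this path, on each stage before $s$ and on $[\tau_s,T]$. This gives
\[
\sum_{t=1}^T(\lambda_t-\ell_{t,j^\star})\le\sum_{s'}\phi(p_{\tau_{s'},J_{s'}})+\Phi+X.
\]
By Lemma~\ref{lem:mix} and \eqref{eq:winners},
\[
\E[\Reg]\le2\eta KT+\frac{6+4\ln(1+2\sqrt{rn})+\ln(3nr^5)}{\eta}.
\]
The numerator is $O(L)$. Take $\eta=\sqrt{L/(KT)}$.
\end{proof}

\section{From public to secret adversaries (Step 3)}\label{sec:secret}
Let $\Lambda=4+\ln N$ and $B=\lceil nr^2\Lambda^2\rceil$. Until the proof of Lemma~\ref{lem:secret}, assume $B^3\Lambda\le K$. In particular, $r\le B\le K\le\min\{N,T\}$. Split $[T]$ into $B$ fixed intervals $\mathcal T_1,\dots,\mathcal T_B$, called \emph{blocks}, of length at most $h=2T/B$. Now $\tau_s$ denotes the first round of $\mathcal T_s$. Set
\[
q=\Big\lfloor\frac K{B^3\Lambda}\Big\rfloor,\qquad
\alpha=\frac1{4N\Lambda},\qquad
\gamma=\frac{B^2}{8K},\qquad
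\beta=\sqrt{\frac{\Lambda\alpha}h}.
\]
We run the learner of Section~\ref{sec:floors} on $\mathcal J=\{0\}\cup[N]$, where expert $0$ is the \emph{guard} defined below.

\paragraph{Floor assignment.} A \emph{protection} of $j$ at level $x$ on $[a,b]$ is \emph{active} in round $t\in[a,b]$ if
\[
\sum_{a<u<t}\bar\kappa_{u,j}<\Lambda/\eta.
\]
It is always active in round $a$, and once inactive it stays so. It \emph{expires} if it is inactive in round $b$. The floor $f_{t,j}$ is the sum of the levels of the active protections of $j$. The learner uses two kinds of protections.
\begin{enumerate}
\item Each $j\in[N]$ is protected at level $\alpha$ on $[1,T]$. While this protection is active, $j$ is \emph{live}.
\item In round $\tau_s$, the learner draws a set $A_s$ by $q$ independent uniform draws from $[N]$. The guard and the members of $A_s$ are protected at level $\gamma$ on $\mathcal T_s$.
\end{enumerate}
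The levels of all protections sum to at most $N\alpha+B(q+1)\gamma\le1/(2\Lambda)$, so the floors are admissible. Over the active rounds of one protection, $\bar\kappa_{t,j}$ sums to at most $(\Lambda+4)/\eta\le2\Lambda/\eta$, where $4/\eta$ accounts for the first and last active rounds. Hence
\begin{equation}\label{eq:cost}
\Cost\le1/\eta.
\end{equation}
By \eqref{eq:debt}, a protection of $j$ at level $x$ on $[a,b]$ guarantees
\begin{equation}\label{eq:protect}
\sum_{t=a}^b(\lambda_t-\ell_{t,j})\le\phi(x)+\sum_{t=a}^b\xi_{t,j}-\frac\Lambda\eta\,1[\text{it expires}].
\end{equation}

\paragraph{The guard.} Let $\tl_{t,j}=\ell_t(I_t)1[e_t(j)=I_t]/P_t(I_t)$. In round $t\in\mathcal T_s$, let $\mu_t$ be the distribution on the live experts with
\[
\mu_{t,j}\propto\exp\Big(-\beta\sum_{\tau_s\le u<t}\tl_{u,j}\Big).
\]
Just before $P_t$ is computed, the guard draws an expert from $\mu_t$ and copies its advice. If no expert is live, it advises arm $1$.

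\medskip
We first show that the learner keeps up with a lottery winner, or with the guard, inside a block. Write $Y_s(j)=\big(\sum_{t\in\mathcal T_s}(\lambda_t-\ell_{t,j})\big)_+$.

\begin{lemma}\label{lem:block}
If $J\in A_s\cup\{0\}$ is fixed by round $\tau_s$, then $\E Y_s(J)\le(7/\eta+4\sqrt{TK})/B$.
\end{lemma}
\begin{proof}
Let $S=\sum_{t\in\mathcal T_s}1[p_{t,J}\ge\gamma](\hl_{t,J}-\E_t\hl_{t,J})$. This is a sum of martingale differences, and $\E_t\hl_{t,J}^2\le1/p_{t,J}$, so $\E S^2\le h/\gamma$. If the level-$\gamma$ protection of $J$ does not expire, then $p_{t,J}\ge\gamma$ throughout the block. In that case $\sum_{t\in\mathcal T_s}\xi_{t,J}\le S$, because $\E_t\hl_{t,J}\le\ell_{t,J}$. Whether or not it expires, \eqref{eq:protect} therefore gives
\[
Y_s(J)\le\phi(\gamma)+|S|+\Big(\sum_{t\in\mathcal T_s}\xi_{t,J}-\Lambda/\eta\Big)_+.
\]
By \eqref{eq:w}, $\phi(\gamma)\le6/(B\eta)$. Also $\E|S|\le\sqrt{16TK/B^3}\le4\sqrt{TK}/B$. By Lemma~\ref{lem:ix} and \eqref{eq:exp}, the last term has mean at most $e^{-\Lambda}/\eta\le1/(B\eta)$.
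\end{proof}

Next, the guard keeps up with all live experts inside a block, however the adversary adapts. Define
\[
D_{s,j}=\sum_{t\in\mathcal T_s:\ j\text{ live in }t}(\ell_{t,0}-\ell_{t,j}),\qquad
\Gamma=\frac{6\Lambda}\beta=6\sqrt{\frac{h\Lambda}\alpha}\le\frac{17\sqrt{TK}}r.
\]

\begin{lemma}\label{lem:guard}
$\E\sum_{s\in[B]}\sum_{j\in[N]}(D_{s,j}-\Gamma)_+\le\Gamma$.
\end{lemma}
\begin{proof}
If $\beta>\alpha$, then $h<\Lambda/\alpha$, and so $D_{s,j}\le h\le\Gamma$. Assume $\beta\le\alpha$, and fix $s,j$. For a round $t\in\mathcal T_s$ in which $j$ is live, let
\[
Z_t=\sum_i\mu_{t,i}\exp\big(\beta(\tl_{t,j}-\tl_{t,i})\big).
\]
The ratio $\mu_{t,j}/Z_t$ is the share of $j$ after the exponential update, among the experts live in round $t$. It is at most $1$. Since the live set only shrinks, it is also at most $\mu_{t+1,j}$ if $j$ is live in round $t+1\in\mathcal T_s$. The initial share of a live expert is at least $1/N$. So $\prod_tZ_t\ge1/N$, where the product is over the rounds counted in $D_{s,j}$. Consequently,
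\begin{equation}\label{eq:hedge}
e^{\beta D_{s,j}}\le N\prod_tZ_t\,e^{\beta(\ell_{t,0}-\ell_{t,j})}.
\end{equation}
Every live $i$ has $P_t(e_t(i))\ge\alpha$. Hence $0\le\beta\tl_{t,i}\le1$, $\E_t\tl_{t,i}=\ell_{t,i}$ and $\E_t\tl_{t,i}^2\le1/\alpha$. Put $\bar\ell_t=\sum_i\mu_{t,i}\ell_{t,i}$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E_tZ_t\le\exp\big(\beta(\ell_{t,j}-\bar\ell_t)+2\beta^2/\alpha\big).
\]
Over the guard's draw, $e^{\beta(\ell_{t,0}-\bar\ell_t)}$ has mean at most $e^{\beta^2/8}$, by Hoeffding's lemma. So, conditioned on everything before that draw, the $t$'th factor in \eqref{eq:hedge} has mean at most $e^{3\beta^2/\alpha}$. Therefore $\E e^{\beta D_{s,j}}\le Ne^{3\beta^2h/\alpha}=Ne^{3\Lambda}$, and $x_+\le e^x$ gives
\[
\E(D_{s,j}-\Gamma)_+\le Ne^{-3\Lambda}/\beta\le1/(N^2\beta).
\]
There are $BN\le N^2$ pairs $(s,j)$, and $1/\beta\le\Gamma$.
\end{proof}

\begin{lemma}\label{lem:secret}
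$\Vs=O\big(\sqrt{TK(L+\ln\ln K)}\big)$.
\end{lemma}
\begin{proof}
Let $L'=L+\ln\Lambda$. Since $\Lambda=4+\ln n+\ln K$, we have $L'=O(L+\ln\ln K)$. If $r>K$ or $B^3\Lambda>K$, then $\ln N=O(L')$, and \eqref{eq:full} suffices. Otherwise, use the learner of this section.

Let $m=\min\{N,\lceil2nB^4\Lambda\rceil\}$. Let $H_s$ list the $m$ experts of smallest loss on $\mathcal T_s$ \emph{according to the plan in force in round $\tau_s$}. This plan is written before $A_s$ is drawn, so a miss has probability $(1-m/N)^q\le e^{-B}\le1/B$. Let $J_s$ be the smallest member of $A_s\cap H_s$, or of $A_s$ in case of a miss. Call block $s$ \emph{bad} if it has a miss or if the plan is replaced between two of its rounds. The number $b$ of bad blocks satisfies $\E b\le(r-1)+1=r$. Define
\[
X_1=\sum_{j\in[N]}\Big(\sum_{t=1}^T\xi_{t,j}-\frac\Lambda\eta\Big)_+,\qquad
X_2=\Big(\max_{s\in[B]}\max_{j\in H_s}\sum_{t=\tau_s}^T\xi_{t,j}\Big)_+.
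\]
The $i$'th member of $H_s$ is fixed by round $\tau_s$. So Lemma~\ref{lem:ix} and \eqref{eq:exp} give $\E X_1\le1/\eta$ and $\E X_2\le\ln(1+Bm)/\eta$.

We claim that every $j\in[N]$ satisfies
\begin{equation}\label{eq:all}
\sum_{t=1}^T(\lambda_t-\ell_{t,j})\le\phi(\alpha)+X_1+X_2+\sum_s\big(Y_s(J_s)+Y_s(0)\big)+b\Gamma+\sum_{s,i}(D_{s,i}-\Gamma)_+.
\end{equation}
All terms on the right are nonnegative. If the level-$\alpha$ protection of $j$ expires, then \eqref{eq:protect} bounds the left side by $\phi(\alpha)+X_1$.

Otherwise, $j$ is always live. Let $s^\star$ be the first block with $j\in H_{s^\star}$, or $B+1$ if there is none. We split the left side of \eqref{eq:all} into three parts.
\begin{itemize}
\item The blocks $s\ge s^\star$ together contribute at most $\phi(\alpha)+X_2$, by \eqref{eq:debt}.
\item In a block $s<s^\star$ that is not bad, the plan is carried out, $J_s\in H_s$ and $j\notin H_s$. So $J_s$ loses no more than $j$, and the block contributes at most $Y_s(J_s)$.
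\item A bad block $s<s^\star$ contributes at most $Y_s(0)+D_{s,j}\le Y_s(0)+\Gamma+(D_{s,j}-\Gamma)_+$.
\end{itemize}
This proves \eqref{eq:all}. Its right side does not depend on $j$, so it applies to the best expert in hindsight. By \eqref{eq:cost} and Lemmas~\ref{lem:mix}, \ref{lem:block} and \ref{lem:guard},
\[
\E[\Reg]\le2\eta KT+\frac{17+2\ln(1+2\sqrt{n\Lambda})+\ln(1+Bm)}\eta+8\sqrt{TK}+(r+1)\Gamma.
\]
The numerator is $O(L')$, and $(r+1)\Gamma\le34\sqrt{TK}$. Take $\eta=\sqrt{L'/(KT)}$.
\end{proof}

\section{Lower bounds for delayed adversaries (Step 4)}\label{sec:lower}
For small parameters we use \cite[Theorem~5.1]{ACFS02}: in the $K$-armed bandit with $T\ge K\ge2$, an oblivious adversary forces expected regret at least $\sqrt{TK}/20$. A $K$-armed bandit is an instance of BwE for every $N\ge K$, by duplicating experts.

\begin{lemma}\label{lem:delay}
$\Vd=\Omega(\sqrt{TK\ln(e\rho)})$, even in the $K$-armed bandit.
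\end{lemma}
\begin{proof}
By the bound just quoted, we may assume $\rho\ge10^{10}$. Set
\[
\pi=\frac\rho{100K},\qquad M=\Big\lceil\frac{4T}K\Big\rceil\le\frac{5T}K,\qquad \epsilon=\sqrt{\frac{\ln\rho}{4M}}\le\frac14.
\]
Each arm is \emph{favourable} independently with probability $\pi$. An arm is \emph{open} in round $t$ if it was pulled fewer than $M$ times in rounds $1,\dots,t-d$. It is \emph{discounted} if it is favourable and open. Using fresh randomness, the adversary draws the loss of each discounted arm from $\Ber((1-\epsilon)/2)$, and every other loss from $\Ber(1/2)$. This is a delayed adversary. We condition on the learner's random bits, so the learner is deterministic.

\paragraph{The learner's loss.} An arm is pulled at most $M+d\le7T/\rho$ times while open. So the expected number of discounted pulls is at most $\pi K\cdot7T/\rho=0.07T$. The learner's expected loss is thus at least $T/2-0.035\epsilon T$.

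\paragraph{Some favourable arm stays open.} Put $y_t=1-2\ell_t(I_t)$. Let $W_a=\prod_t(1+\epsilon y_t)$, where $t$ ranges over the rounds in which $a$ is pulled while open. Given the set $F$ of favourable arms, a transcript $(I_t,y_t)_{t\le T}$ consistent with the learner has probability $2^{-T}\prod_{a\in F}W_a$. So, given the transcript, the arms are favourable independently, and the odds of arm $a$ are $\pi W_a/(1-\pi)\ge\pi W_a$.

Let $U_a=\prod_t(1+\epsilon y_t)^{-1}$, over the first $M$ pulls of $a$, or over all its pulls if there are fewer. Given $F$ and the past, each factor has mean $1$ or $1/(1-\epsilon^2)$. Hence
\[
\E U_a\le(1-\epsilon^2)^{-M}\le e^{2\epsilon^2M}=\sqrt\rho.
\]
With probability at least $0.9$, the transcript satisfies $\sum_aU_a\le10K\sqrt\rho$. For such a transcript, at most $K/4$ arms have $U_a>40\sqrt\rho$, and at most $K/4$ arms are pulled $M$ or more times. The remaining arms, at least $K/2$ of them, are always open and have $W_a=1/U_a\ge1/(40\sqrt\rho)$. The conditional probability that none of them is favourable is at most
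\[
\Big(1+\frac\pi{40\sqrt\rho}\Big)^{-K/2}\le\frac{80\sqrt\rho}{\pi K}=\frac{8000}{\sqrt\rho}\le0.1.
\]
Thus, with probability at least $0.8$, some arm is discounted in all $T$ rounds.

\paragraph{The best arm's loss.} The total loss of an arm differs from the sum of its conditional means by a martingale whose increments have conditional range $1$. By Hoeffding's lemma, the maximum of these $K$ martingales at time $T$ has mean at most $\sqrt{T\ln K/2}$. So the best arm has expected loss at most $T/2-0.4\epsilon T+\sqrt{T\ln K/2}$. Since $\epsilon T\ge\sqrt{TK\ln\rho/20}$ and $K\ge10^{10}$,
\[
\E[\Reg]\ge0.365\,\epsilon T-\sqrt{T\ln K/2}\ge0.08\sqrt{TK\ln\rho}.\qedhere
\]
\end{proof}

This already matches Lemma~\ref{lem:public} when $n\le\rho$. For larger $n$ we need the following supporting estimate for the oblivious instance of \cite{Ito24}.

\begin{lemma}\label{lem:obl}
If $n\ge400\ln K$, then an oblivious adversary forces $\E[\Reg]=\Omega\big(\sqrt{TK\ln(n/\ln K)}\big)$.
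\end{lemma}
\begin{proof}
Let $k=\lfloor(K-1)/2\rfloor\ge K/4$ and $\nu=\lfloor(N-1)/k\rfloor\ge n$. Set
\[
M=\Big\lceil\frac T{2k}\Big\rceil\le\frac Tk,\qquad \theta=\frac14\ln\frac n{\ln K},\qquad \epsilon=\sqrt{\frac\theta M}\le\frac12.
\]
Batch $u\in[k]$ has two arms $(u,\pm1)$ and $\nu$ experts $(u,v)$. Expert $(u,v)$ advises $(u,a_{t,u,v})$, where all $a_{t,u,v}$ are independent uniform signs. Arm $(u,c)$ has loss $(1-cy_{t,u})/2$ for a sign $y_{t,u}$. The remaining experts advise an arm $0$ of constant loss $1/2-\epsilon/4$. A leftover arm, if there is one, has loss $1$.

Under $\mathbb P_0$, all $y_{t,u}$ are independent uniform signs. The law $\mathbb P_{u,v}$ differs only in that, given the advice, $y_{t,u}$ has mean $\epsilon a_{t,u,v}$. Let $T_u$ count the pulls of batch $u$. The expected regret is at least $\frac\epsilon4\sum_u\E_0T_u$ under $\mathbb P_0$, and at least $\frac\epsilon4\E_{u,v}[T-T_u]$ under $\mathbb P_{u,v}$.

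Suppose that the expected regret is at most $\epsilon T/100$ under all these laws. Fix $u$ with $\E_0T_u\le T/(25k)$. Let $\mathbb P_u=\frac1\nu\sum_v\mathbb P_{u,v}$ and $E=\{T_u<M\}$. On $E$ we have $T_u<T/2$. By Markov's inequality, $\mathbb P_0[E]\ge0.92$ and $\mathbb P_u[E]\le0.08$.

Let $\chi_t$ indicate that round $t$ is one of the first $M$ pulls of batch $u$. Define
\[
W_{t,v}=\prod_{s\le t}(1+\epsilon\chi_sy_{s,u}a_{s,u,v}),\qquad
Z_t=\frac1\nu\sum_vW_{t,v},\qquad Q_t=\sum_vW_{t,v}^2.
\]
Under $\mathbb P_0$, $Z_t$ is a martingale of mean $1$. On $E$, $Z_T$ is the likelihood ratio of $\mathbb P_u$ to $\mathbb P_0$ for the learner's observations. Hence
\begin{equation}\label{eq:tv}
0.84\le\E_0[1_E(1-Z_T)]\le\sqrt{\mathrm{Var}_0(Z_T)}.
\end{equation}

We now bound this variance. The process $Q_t(1+\epsilon^2)^{-\sum_{s\le t}\chi_s}$ is a martingale under $\mathbb P_0$. Therefore
\[
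\E_0Q_t\le\nu e^\theta,\qquad \epsilon^2\sum_t\E_0[\chi_tQ_{t-1}]=\E_0Q_T-\nu\le\nu e^\theta.
\]
Let $R_t=(\sum_vW_{t-1,v}a_{t,u,v})^2/Q_{t-1}$, so that $(Z_t-Z_{t-1})^2=\epsilon^2\chi_tQ_{t-1}R_t/\nu^2$. Given the first $t-1$ rounds, Hoeffding's inequality bounds the probability of $R_t>x$ by $2e^{-x/2}$. So $(R_t-2\ln k)_+$ has conditional mean at most $4/k$. The indicator $\chi_t$ may depend on the current advice, but always $\chi_tR_t\le2\chi_t\ln k+(R_t-2\ln k)_+$. Using $\epsilon^2T/k\le2\theta$, we conclude that
\begin{align*}
\mathrm{Var}_0(Z_T)&\le\frac{\epsilon^2}{\nu^2}\sum_t\Big(2\ln k\ \E_0[\chi_tQ_{t-1}]+\frac4k\E_0Q_{t-1}\Big)\\
&\le\frac{e^\theta}\nu(2\ln k+8\theta)\le\frac{10e^{2\theta}\ln K}n=10\sqrt{\frac{\ln K}n}\le\frac12.
\end{align*}
This contradicts \eqref{eq:tv}. So one of the laws forces expected regret above $\epsilon T/100\ge\sqrt{\theta kT}/100$.
\end{proof}

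\section{Concluding the minimax rate}\label{sec:main}
\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $N\ge K\ge3$ and $r\ge1$. Put $n=N/K$, $\rho=\min\{r,K\}$ and $L=\ln(e\rho n)$, and let $T\ge KL$. Then
\begin{gather*}
c\sqrt{TK\Big(\ln(e\rho)+\big(\ln\tfrac n{\ln K}\big)_+\Big)}\le\Vd\le\Vp\le C\sqrt{TKL},\\
\Vp\le\Vs\le C\sqrt{TK(L+\ln\ln K)}.
\end{gather*}
In particular:
\begin{enumerate}
\item If $\rho n\ge\ln^2K$, then $\Vd$, $\Vp$ and $\Vs$ are all $\Theta(\sqrt{TKL})$.
\item If $n\le\rho$, then $\Vd$ and $\Vp$ are $\Theta(\sqrt{TK\ln(e\rho)})$. The same rate holds in the ordinary $K$-armed bandit, for every $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
The ordering is \eqref{eq:order}, and the upper bounds are Lemmas~\ref{lem:public} and \ref{lem:secret}. For the lower bound, take the larger of the bounds in Lemmas~\ref{lem:delay} and \ref{lem:obl}. If $n<400\ln K$, Lemma~\ref{lem:delay} alone suffices.

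Under the assumption of item 1, $\ln\ln K\le L/2$. So the factor multiplying $TK$ is at least $L/2$ in the lower bound and at most $3L/2$ in the upper bounds. Under the assumption of item 2, $L\le2\ln(e\rho)$. The $K$-armed bandit has $n=1$, and Lemma~\ref{lem:delay} applies to it.
\end{proof}

\section{Future work}\label{sec:future}
We do not know whether the term $\ln\ln K$ is needed against secret adversaries. The simplest open case is the $K$-armed bandit with one secret rewrite, where our bounds are $\Omega(\sqrt{TK})$ and $O(\sqrt{TK\log\log K})$. For delayed and public adversaries, we make no claim of tightness when $\rho<n$ and $\rho n<\ln^2K$. Finally, our learners are tuned to $r$, and it would be interesting to determine the cost of not knowing it.

\end{document}
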